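# A Sharp Threshold for Branch-and-Bound in Nonconvex Optimal Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— Branch-and-bound is considered for optimal control problems with a compact convex control set and with terminal and state constraints. The method may split the admissible controls into arbitrary closed convex sets, and may use on each set any convex relaxations that are valid on all of it. The best lower bound obtainable from finitely many sets is determined exactly, both for such relaxations and for Lagrangian dual bounds. It is an explicit threshold defined by the convex order on relaxed controls. The threshold equals the optimal value for all costs and constraints if and only if the dynamics are affine in the control at every reachable state. For all other systems, no exhaustive search of this kind exists. The same threshold governs control parametrization with $M$ stages. A bound below it needs a number of sets independent of $M$, while, for all but countably many constraint levels, a bound between it and the relaxed optimal value needs $e^{\Theta(M)}$ sets. Finally, for smooth control-affine systems, relaxing the end-point map to accuracy $\varepsilon$ takes $\exp\Theta(\varepsilon^{-1/k})$ sets if a Lie bracket index $k$ is finite, and polynomially many if $k$ is infinite and the system is analytic.**

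## I. INTRODUCTION

Consider the optimal control problem

$$\begin{aligned} V=&\inf_{\mathbf u\in\mathcal U}\ \phi(\mathbf x(1,\mathbf u)) \qquad (1)\\ &\text{s.t.}\quad \mathbf g(\mathbf x(1,\mathbf u))\le\mathbf 0,\\ &\qquad\ \mathbf q(t,\mathbf x(t,\mathbf u))\le\mathbf 0,\quad \forall t\in[0,1],\end{aligned}$$

where $\mathcal U$ is the set of measurable controls with values in a compact convex set $U$, and $\mathbf x(\cdot,\mathbf u)$ solves

$$\dot{\mathbf x}=\mathbf f(t,\mathbf u(t),\mathbf x),\qquad \mathbf x(0)=\mathbf x_0. \qquad (2)$$

Scott and Barton [1] constructed convex relaxations of such problems directly on $\mathcal U$. Their aim was a branch-and-bound algorithm that avoids control parametrization, and they left open how $\mathcal U$ could be searched exhaustively. This article answers that question for searches that branch on convex sets of controls.

The answer is a threshold (Theorem 1). It is simplest to state for a scalar control and Lagrangian dual bounds. Let $L$ be the Lagrangian of (1), let $\mu$ range over relaxed (chattering) controls, and let $\bar\mu$ be the mean of $\mu$. Then the supremum of the lower bounds obtainable by finitely many branchings is

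$$\inf_{\mathbf u\in\mathcal U}\ \sup_{\lambda\ge0}\ \min_{\bar\mu=\mathbf u}\ L(\mu,\lambda). \qquad (3)$$

The relaxed optimal value is the same expression with the last two operations exchanged. Thus branching removes the part of the duality gap due to the mean of the control, and none of the part due to chattering. The threshold for relaxations of the type in [1] is no larger, and constant bounds already reach it. After parametrization with $M$ stages, subexponentially many nodes cannot pass the threshold, apart from exceptional constraint levels. This happens even when the minimizer is unique, constant and nondegenerate (§III-A). Theorem 2 identifies the systems for which the threshold is always the optimal value, and Theorem 3 gives the cost of relaxing their end-point maps when they are smooth.

Most global methods for (1) parametrize the control and then branch on the parameters [2], [3], [4]. For a fixed number of parameters, convergence is well understood for convex relaxations [5] and for dual bounds [6]. The closest work in function space is that of Houska and Chachuat. Their branch-and-lift algorithm branches on expansion coefficients of the control and converges when the effect of the truncated terms vanishes [7], and they gave upper bounds on the run time of complete search in Hilbert space [8]. Function-space methods for switching controls and for bilinear elliptic problems appear in [9], [10]. These works give sufficient conditions for particular schemes, whereas the results here give the exact limit over all convex branching rules. Lower bounds for general branching are known for specially constructed integer programs [11], and midpoint arguments give obstructions to covering by convex sets [12]. The main tool below combines Strassen's theorem [13] with the entropy argument for concentration of product measures, which goes back to Marton [14].

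### A. Basic approach

Let $I=[0,1]$, and let $U\subset\mathbb R^{n_u}$ be compact and convex, with nonempty interior and diameter $D$. Give $\mathcal U$ the $L^1$ norm. Let $\mathcal U_M\subset\mathcal U$ consist of the controls that are constant on each of $M$ equal subintervals $I_1,\dots,I_M$, and put $\mathcal U_\infty=\mathcal U$. The functions $\phi$, $\mathbf g$ and $\mathbf q$ are continuous.

*Assumption 1:* $\mathbf f:I\times U\times\mathbb R^{n_x}\to\mathbb R^{n_x}$ is continuous, and is locally Lipschitz in its last argument uniformly in the others. The solutions of (2) for $\mathbf u\in\mathcal U$ exist on $I$ and lie in a common compact set.

A *relaxed control* is a measurable family $\mu=(\mu_t)_{t\in I}$ of probability measures on $U$. Its mean is $\bar\mu(t)=\int\mathbf v\,d\mu_t(\mathbf v)$, and ordinary controls are identified with families of point masses. Write $\langle\psi,\mu\rangle=\int_I\int_U\psi(t,\mathbf v)\,d\mu_t\,dt$. Fix functions $\psi_1,\psi_2,\dots$ that are 1-Lipschitz in each of $t$ and $\mathbf v$ and have dense span in $C(I\times U)$. The set $\mathcal Y$ of relaxed controls is given the metric

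$$d(\mu,\mu')=\sum_{l\ge1}2^{-l}\,|\langle\psi_l,\mu\rangle-\langle\psi_l,\mu'\rangle| .$$

The following facts are standard [15]. The space $\mathcal Y$ is compact and $\mathcal U$ is dense in it. The solution $\mathbf x(\cdot,\mu)$ of $\dot{\mathbf x}=\int\mathbf f(t,\mathbf v,\mathbf x)\,d\mu_t$, $\mathbf x(0)=\mathbf x_0$, depends continuously on $\mu$ in the uniform norm.

Denote the cost in (1) by $F_0$ and the scalar constraint functionals by $F_s$, $s\in S$. The index set $S$ is compact: it has one point for each $g_j$ and one copy of $I$ for each $q_j$. These functionals extend to $\mathcal Y$ and have a common *modulus* $\omega$. This means that $\omega$ is continuous, concave and nondecreasing, $\omega(0)=0$, and $|F_s(\mu)-F_s(\mu')|\le\omega(d(\mu,\mu'))$ for $s\in S\cup\{0\}$. The relaxed optimal value is

$$V_R=\inf\{F_0(\mu):\mu\in\mathcal Y,\ F_s(\mu)\le0\ \ \forall s\in S\}\le V .$$

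*Definition 1:* A *cell* is a nonempty closed convex subset of $\mathcal U$. A *convex relaxation* of $F$ on a cell $K$ is a lower semicontinuous convex function $F^c:K\to\mathbb R$ with $F^c\le F$ on $K$. Concave relaxations are defined symmetrically.

Two kinds of lower bound on a cell $K$ are considered. A bound of *type 1* is the value of a convex program of the kind used in [1],

$$\inf\{F_0^c(\mathbf u):\mathbf u\in K,\ F_s^c(\mathbf u)\le0\ \ \forall s\in S\}, \qquad (4)$$

with any choice of convex relaxations. The bound of *type 2* is

$$\sup_{\lambda\ge0}\ \inf_{\mathbf u\in K}L(\mathbf u,\lambda),\qquad L(\cdot,\lambda)=F_0+\int_SF_s\,d\lambda(s), \qquad (5)$$

where $\lambda$ ranges over finite nonnegative measures on $S$. By the minimax theorem, (5) is the least cost of a feasible point in the closed convex hull of all cost and constraint values attained on $K$. No closed convex relaxation of this set of values can do better, whatever auxiliary variables it uses.

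*Definition 2:* For $i\in\{1,2\}$ and $M\le\infty$, $N_i(\gamma,M)$ is the least number of cells in $\mathcal U_M$ that cover $\mathcal U_M$ and each admit a bound of type $i$ that is at least $\gamma$.

At every iteration, the leaves of a branch-and-bound tree, including the fathomed ones, cover the search space. Hence $N_i(\gamma,M)$ bounds from below the size of any tree that proves the bound $\gamma$ in this way. Methods that branch on states, or whose relaxations are valid only at the feasible points of a cell, are outside this model.

In §II it is shown that small cells behave like the lower sets of the convex order. This gives the threshold in §III. Relaxations of the end-point map are treated in §IV.

## II. CONVEX SETS OF CONTROLS

*Definition 3:* For probability measures $\alpha,\alpha'$ on a compact convex set, write $\alpha\preceq\alpha'$ if $\int\theta\,d\alpha\le\int\theta\,d\alpha'$ for every continuous convex $\theta$. For $\nu\in\mathcal Y$, let

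$$\mathcal D(\nu)=\{\mu\in\mathcal Y:\mu_t\preceq\nu_t\ \text{for a.e. }t\}.$$

Informally, $\mathcal D(\nu)$ consists of the controls that have the same mean as $\nu$ and chatter no more than $\nu$. It contains both $\nu$ and $\bar\nu$.

Let $\chi_1,\chi_2,\dots$ be dense in the set of continuous functions on $I\times U$ that are convex in $\mathbf v$. Testing with products $a(t)\theta(\mathbf v)$, $a\ge0$, shows that $\mu\in\mathcal D(\nu)$ if and only if $\langle\chi_l,\mu\rangle\le\langle\chi_l,\nu\rangle$ for all $l$. In particular, $\mathcal D(\nu)$ is compact. The first lemma shows that cells can be made nearly as small as these sets.

*Lemma 1:* For each $\nu\in\mathcal Y$, let $O_\nu\subset\mathcal Y$ be an open set containing $\mathcal D(\nu)$. Then $\mathcal U$ has a finite cover by cells, each contained in some $O_\nu$.

*Proof:* The compact sets

$$A_j(\nu)=\{\mu:\langle\chi_l,\mu\rangle\le\langle\chi_l,\nu\rangle+1/j,\ \ l\le j\}$$

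decrease to $\mathcal D(\nu)$, so one of them lies in $O_\nu$. That set is a neighborhood of $\nu$, and hence finitely many such sets cover $\mathcal Y$. Their intersections with $\mathcal U$ are closed and convex, because $\mathbf u\mapsto\langle\chi_l,\mathbf u\rangle$ is continuous and convex. ■

### A. Cells cannot be smaller

Two published results are needed. By Strassen's theorem [13], $\alpha\preceq\alpha'$ if and only if there are random vectors $Z$ and $X$ with laws $\alpha$ and $\alpha'$ such that $\mathbb E[X\mid Z]=Z$. By Hoeffding's lemma [16], a centered random variable $H$ with values in an interval of length $D$ satisfies $\mathbb Ee^{\tau H}\le e^{\tau^2D^2/8}$ for all real $\tau$.

*Lemma 2:* Let $\nu_1,\dots,\nu_M$ be probability measures on a compact convex Euclidean set $W$ of diameter $D$. Let $K\subset W^M$ be closed and convex, with measure at least $1/N$ under $\nu_1\otimes\dots\otimes\nu_M$. Let $\hat z\in K$ be the mean of this measure conditioned on $K$. If $\mu_r\preceq\nu_r$ for all $r$, then there are random vectors $Z\in W^M$ and $\tilde Z\in K$ such that

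(a) $\mathbb E\tilde Z=\hat z$, and each $Z_r$ lies in the support of $\mu_r$ almost surely;

(b) $\mathbb E\frac1M\sum_r|\tilde Z_r-Z_r|\le D\sqrt{\log N/(2M)}$;

(c) for all 1-Lipschitz functions $\theta_1,\dots,\theta_M$ on $W$,

$$\mathbb E\Big|\frac1M\sum_r\Big(\theta_r(Z_r)-\int\theta_r\,d\mu_r\Big)\Big|\le D\sqrt{\frac{\log 2N}{2M}} .$$

*Proof:* Under a probability $P$, let the pairs $(Z_r,X_r)$ be independent, with marginals $\mu_r,\nu_r$ and $\mathbb E_P[X_r\mid Z_r]=Z_r$. Let $Q$ be $P$ conditioned on $X\in K$, so that $dQ/dP\le N$. The conclusions are asserted under $Q$, with

$$\tilde Z=\mathbb E_Q[X\mid Z].$$

Since $K$ is closed and convex, $\tilde Z\in K$. Part (a) is immediate.

Suppose that a bounded random variable $H$ satisfies $\mathbb E_Pe^{\tau H}\le\kappa e^{\tau^2D^2/(8M)}$ for all $\tau>0$, where $\kappa\ge1$. Jensen's inequality gives

$$\tau\,\mathbb E_QH\le\log\mathbb E_Qe^{\tau H}\le\log(\kappa N)+\frac{\tau^2D^2}{8M}.$$

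Optimizing over $\tau$,

$$\mathbb E_QH\le D\sqrt{\log(\kappa N)/(2M)}. \qquad (6)$$

For (b), let $\sigma_r(Z)$ be a measurable choice of unit vector in the direction of $\tilde Z_r-Z_r$, and put

$$H=\frac1M\sum_r\sigma_r(Z)^T(X_r-Z_r).$$

Under $P$ and conditionally on $Z$, the terms of this sum are independent and centered, and each ranges in an interval of length $D$. By Hoeffding's lemma, (6) holds with $\kappa=1$. Conditioning on $Z$ under $Q$ shows that $\mathbb E_QH$ is the left side of (b).

For (c), let $H$ be the absolute value appearing there. Under $P$, the terms inside it are independent and centered, with ranges of length at most $D$. Since $e^{|y|}\le e^y+e^{-y}$, (6) holds with $\kappa=2$. ■

The point $\hat z$ does not depend on the measures $\mu_r$. Consequently, all convex relaxations on one cell are weak at the same control.

*Lemma 3:* Let $M<\infty$, let $N$ cells in $\mathcal U_M$ cover $\mathcal U_M$, and let $\nu\in\mathcal Y$. Put

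$$\rho=D\sqrt{2\log(2N)/M}+1/M .$$

Then one of the cells, $K$, contains a control $\hat{\mathbf u}$ with the following property. For every $F:\mathcal Y\to\mathbb R$ with a modulus $\omega_F$, and every convex relaxation $F^c$ of $F$ on $K$,

$$F^c(\hat{\mathbf u})\le\min_{\mathcal D(\nu)}F+\omega_F(\rho). \qquad (7)$$

*Proof:* Identify $\mathcal U_M$ with $U^M$ and set $\nu_r=M\int_{I_r}\nu_t\,dt$. Some cell $K$ has product measure at least $1/N$. Let $\hat{\mathbf u}$ be the conditional mean in Lemma 2.

Given $\mu\in\mathcal D(\nu)$, the averages $\mu_r=M\int_{I_r}\mu_t\,dt$ satisfy $\mu_r\preceq\nu_r$. Let $\tilde{\mathbf u}$ be the random control $\tilde Z$ from Lemma 2, and let $t_r$ be the midpoint of $I_r$. For each $l$,

$$\begin{aligned}|\langle\psi_l,\tilde{\mathbf u}\rangle-\langle\psi_l,\mu\rangle|\le\ &\frac1M+\frac1M\sum_r|\tilde Z_r-Z_r|\\ &+\Big|\frac1M\sum_r\Big(\psi_l(t_r,Z_r)-\int\psi_l(t_r,\cdot)\,d\mu_r\Big)\Big| .\end{aligned}$$

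Parts (b) and (c) therefore give $\mathbb E\,d(\tilde{\mathbf u},\mu)\le\rho$. By concavity of $\omega_F$, $\mathbb EF(\tilde{\mathbf u})\le F(\mu)+\omega_F(\rho)$.

The graph of $F$ over $K$ is a compact subset of a Euclidean space. The mean $(\hat{\mathbf u},\mathbb EF(\tilde{\mathbf u}))$ is therefore a finite convex combination of points of this graph, and so $F^c(\hat{\mathbf u})\le\mathbb EF(\tilde{\mathbf u})$. Minimizing over $\mu$ gives (7). ■

## III. THE THRESHOLD

For $A\subset\mathcal Y$ and a constraint level $\eta\in\mathbb R$, define

$$\beta_1(A,\eta)=\begin{cases}\inf_AF_0 & \text{if }\inf_AF_s\le\eta\ \ \forall s\in S,\\ +\infty&\text{otherwise,}\end{cases}$$

$$\beta_2(A,\eta)=\sup_{\lambda\ge0}\ \inf_A\Big(F_0+\int_S(F_s-\eta)\,d\lambda\Big).$$

For a cell $K$, $\beta_1(K,0)$ is the bound (4) with the best constant relaxations, and $\beta_2(K,0)$ is the bound (5). Taking $\lambda=0$, or large multiples of a point mass, shows that $\beta_1\le\beta_2$.

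*Definition 4:* For $i\in\{1,2\}$, let

$$V_i(\eta)=\inf_{\nu\in\mathcal Y}\beta_i(\mathcal D(\nu),\eta).$$

The *threshold* of type $i$ is $V_i=V_i(0)$. Also let $V_i^-=\lim_{\eta\uparrow0}V_i(\eta)$.

Since $\nu\in\mathcal D(\nu)$, we have $V_1\le V_2\le V_R\le V$. The function $V_i(\cdot)$ is nonincreasing, so $V_i^-\ge V_i$. If the right-hand sides of the constraints in (1) are replaced by a common level $\eta_0$, then $V_i^-=V_i$ for all but countably many $\eta_0$.

*Theorem 1:* Let Assumption 1 hold, and let $i\in\{1,2\}$ and $\gamma\in\mathbb R$.

(a) If $\gamma<V_i$, then $N_i(\gamma,M)\le N_i(\gamma,\infty)<\infty$ for all $M$. For $i=1$, constant relaxations suffice to obtain a finite cover.

(b) If $\gamma>V_i$, then $N_i(\gamma,\infty)=\infty$.

(c) If $\gamma>V_i^-$, then there is $\kappa>0$ such that $N_i(\gamma,M)\ge e^{\kappa M}$ for all large finite $M$.

(d) If $\gamma<V_R$, then there is $\kappa'$ such that $N_i(\gamma,M)\le e^{\kappa'M}$ for all finite $M$.

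*Proof:* (a) Let $i=1$ and $\nu\in\mathcal Y$. Either $\min_{\mathcal D(\nu)}F_0>\gamma$, or $m=\min_{\mathcal D(\nu)}F_s>0$ for some $s\in S$. Take $O_\nu=\{F_0>\gamma\}$ in the first case and $O_\nu=\{F_s>m/2\}$ in the second. For $i=2$, there is $\lambda$ with $\min_{\mathcal D(\nu)}L(\cdot,\lambda)>\gamma$, and we take $O_\nu=\{L(\cdot,\lambda)>\gamma\}$. For either type, Lemma 1 gives a finite cover by cells with $\beta_i(K,0)\ge\gamma$. Intersecting a cell with $\mathcal U_M$ does not lower its bound.

(b) Choose $\nu$ with $\beta_i(\mathcal D(\nu),0)<\gamma$, and consider a cover of $\mathcal U$ by $N$ cells. For each $M$, apply Lemma 3 to their intersections with $\mathcal U_M$, obtaining a control $\hat{\mathbf u}_M$ and a number $\rho_M$. Here $\rho_M\to0$. Along a subsequence, the same cell $K$ is selected and $\hat{\mathbf u}_M$ converges weakly to some $\hat{\mathbf u}\in K$.

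Let $i=1$. Convex relaxations are weakly lower semicontinuous, so (7) gives

$$F_s^c(\hat{\mathbf u})\le\min_{\mathcal D(\nu)}F_s,\qquad\forall s\in S\cup\{0\}.$$

Hence $\hat{\mathbf u}$ is feasible in (4), with objective value less than $\gamma$.

Let $i=2$. The function $L(\cdot,\lambda)$ has modulus $(1+\lambda(S))\omega$, and the constant $\inf_KL(\cdot,\lambda)$ is a convex relaxation of it. Applying (7) and passing to the limit gives $\inf_KL(\cdot,\lambda)\le\min_{\mathcal D(\nu)}L(\cdot,\lambda)$ for every $\lambda$. Thus $\beta_2(K,0)<\gamma$.

(c) Choose $\eta>0$ and $\nu$ with $\beta_i(\mathcal D(\nu),-\eta)<\gamma-\eta$, and then $\rho_0>0$ with $\omega(\rho_0)\le\eta$. Consider a cover of $\mathcal U_M$ by $N$ cells, and suppose that $\rho\le\rho_0$ in Lemma 3. For $i=1$, (7) gives $F_s^c(\hat{\mathbf u})\le0$ for all $s\in S$, and $F_0^c(\hat{\mathbf u})<\gamma$. For $i=2$, it gives, for every $\lambda$,

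$$\inf_KL(\cdot,\lambda)\le\min_{\mathcal D(\nu)}L(\cdot,\lambda)+(1+\lambda(S))\eta\le\beta_2(\mathcal D(\nu),-\eta)+\eta .$$

In both cases the bound on $K$ is less than $\gamma$. A cover that proves the bound $\gamma$ must therefore have $\rho>\rho_0$. For $M\ge2/\rho_0$, this implies

$$N>\tfrac12\exp\big(\rho_0^2M/(8D^2)\big).$$

(d) The continuous function $\max(F_0-\gamma,\max_sF_s)$ is positive on $\mathcal Y$, so it is at least $2\eta$ for some $\eta>0$. Choose $\rho_0>0$ with $\omega(\rho_0)\le\eta$, and cover $U$ by $J$ closed convex subsets of diameter at most $\rho_0$. Their products are $J^M$ cells covering $\mathcal U_M$, each of $d$-diameter at most $\rho_0$. On each cell, either $F_0\ge\gamma$ throughout or some $F_s\ge\eta$ throughout. Hence $\beta_2\ge\beta_1\ge\gamma$ there. ■

By (a) and (b), $V_1$ is the limit both for convex envelopes and for the best constant bounds. Convexity of the relaxations may reduce the number of cells, but it does not improve the limit.

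*Remark 1:* Suppose that $U$ is a simplex, for instance an interval. For each $\mathbf u$ there is a unique $\nu$ supported on the vertices with $\bar\nu=\mathbf u$, and for this $\nu$ we have $\mathcal D(\nu)=\{\mu:\bar\mu=\mathbf u\}$. Every other set $\mathcal D(\nu')$ is contained in one of these. Therefore $V_2$ is given by (3), and

$$V_1=\inf\{\check F_0(\mathbf u):\mathbf u\in\mathcal U,\ \check F_s(\mathbf u)\le0\ \ \forall s\in S\},\qquad\check F(\mathbf u)=\min_{\bar\mu=\mathbf u}F(\mu).$$

In this case the proof of Lemma 1 needs only functions $\chi_l$ that are affine in $\mathbf v$. Branching on finitely many linear functionals of the control thus comes arbitrarily close to the threshold.

*Remark 2:* The proof of Theorem 1 uses only compactness of $S$ and joint continuity of $F_s(\mu)$. A mixed constraint $q(t,\mathbf u(t),\mathbf x(t,\mathbf u))\le0$ a.e., as in [1], is equivalent to the family $\int_Ia(t)\,q\,dt\le0$, where $a$ ranges over the compact set of 1-Lipschitz functions from $I$ to $[0,1]$. Parts (a) and (b) apply to this family. Part (c) is then vacuous, because the family contains $a=0$.

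### A. An example

Let $U=[0,1]$, $\dot x_1=u$, $\dot x_2=u^2$ and $\mathbf x_0=\mathbf 0$. Write $a=x_1(1)$ and $b=x_2(1)$, and consider

$$\inf\ -a-16b^2\quad\text{s.t.}\quad b\le1/4 .$$

Every relaxed control satisfies $a^2\le b\le a$. It follows that $V=V_R=-3/2$, attained only by $u\equiv1/2$, which lies in every $\mathcal U_M$. The problem is strictly feasible and the multiplier is $9$. The second variation of the Lagrangian is $2\int v^2-32(\int v)^2$, which is coercive on the critical subspace $\int v=0$.

On any set $\mathcal D(\nu)$ the value of $a$ is constant, and $b$ fills the whole interval $[a^2,a]$ when $\nu_t\equiv(1-a)\delta_0+a\delta_1$. Hence

$$V_1=\min\{-a-16a^2:0\le a\le1/2\}=-9/2 .$$

For $V_2$, the term $-16b^2$ is replaced by its secant on $[a^2,a]$. This gives a value of at least $-5/4$ for $a\le1/4$, the value $16a^3-4a^2-5a$ for $1/4\le a\le1/2$, and $+\infty$ for $a>1/2$. The minimum is at $a=5/12$, so

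$$V_2=-175/108\approx-1.62 .$$

The same formulas with the constraint level perturbed show that $V_i^-=V_i$. Thus no finite convex cover of $\mathcal U$ closes the gap, even with exact dual bounds. On $\mathcal U_M$, proving any fixed bound in $(-175/108,-3/2)$ takes $e^{\Theta(M)}$ cells.

## IV. RELAXING END-POINT MAPS

Without constraints, $V_1=V$, because the constant $V$ is a convex relaxation of the cost. However, the construction in [1] first relaxes the state, and that step meets the same obstruction.

Let $N(\varepsilon)$ be the least number of cells covering $\mathcal U$ such that, on each cell, $\mathbf x(1,\cdot)$ has componentwise convex and concave relaxations $\mathbf c$ and $\mathbf C$ with $C_j-c_j\le\varepsilon$ for all $j$. Define

$$\Delta=\sup_{\nu\in\mathcal Y}\ \max_j\Big(\max_{\mathcal D(\nu)}x_j(1,\cdot)-\min_{\mathcal D(\nu)}x_j(1,\cdot)\Big).$$

*Lemma 4:* $N(\varepsilon)$ is finite if $\varepsilon>\Delta$ and infinite if $\varepsilon<\Delta$.

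*Proof:* If $\varepsilon>\Delta$, each set $\mathbf x(1,\mathcal D(\nu))$ lies in an open cube of side $\varepsilon$. Apply Lemma 1 to the preimages of these cubes, and use constant relaxations.

If $\varepsilon<\Delta$, choose $\nu$ and $j$ for which the difference in the definition of $\Delta$ exceeds $\varepsilon$. Restrict any finite cover to $\mathcal U_M$, and apply (7) to $x_j(1,\cdot)$ and $-x_j(1,\cdot)$. For large $M$ this gives $C_j(\hat{\mathbf u})-c_j(\hat{\mathbf u})>\varepsilon$. ■

The next theorem identifies the systems that admit an exhaustive search. The sufficiency of (a) reflects the classical weak continuity of control-affine systems.

*Theorem 2:* Under Assumption 1, the following are equivalent.

(a) $\mathbf f(t,\cdot,\mathbf x(t,\mathbf u))$ is affine on $U$ for all $(t,\mathbf u)\in I\times\mathcal U$.

(b) $N(\varepsilon)<\infty$ for all $\varepsilon>0$.

(c) $V_1=V$ for all continuous $\phi$, $\mathbf g$ and $\mathbf q$.

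(d) $V_2=V$ for every problem with a quadratic cost $\phi$ and a single affine terminal constraint.

If (a) fails, then some strictly feasible problem as in (d) has $V_2^-<V_R$.

*Proof:* Under (a), $\mathbf x(\cdot,\bar\mu)$ solves the relaxed equation for $\mu$, so $\mathbf x(\cdot,\mu)=\mathbf x(\cdot,\bar\mu)$ by uniqueness. The trajectory is then constant on each $\mathcal D(\nu)$ and equals that of the ordinary control $\bar\nu$. This gives $\Delta=0$ and $V_1=V$, hence (b) and (c). Since $V_1\le V_2\le V$, (c) implies (d).

Suppose that (a) fails. By continuity, there are $\tau<1$, $\mathbf u\in\mathcal U$ and $\mathbf v_1,\mathbf v_2\in U$ such that, with $\mathbf z=\mathbf x(\tau,\mathbf u)$,

$$\mathbf e=\tfrac12\mathbf f(\tau,\mathbf v_1,\mathbf z)+\tfrac12\mathbf f(\tau,\mathbf v_2,\mathbf z)-\mathbf f\big(\tau,\tfrac12(\mathbf v_1+\mathbf v_2),\mathbf z\big)\ne\mathbf 0 .$$

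Let $\nu$ equal $\frac12(\delta_{\mathbf v_1}+\delta_{\mathbf v_2})$ on $[\tau,\tau+h]$ and $\mathbf u$ elsewhere. Then

$$\mathbf x(\tau+h,\nu)-\mathbf x(\tau+h,\bar\nu)=h\mathbf e+o(h),$$

which is nonzero for small $h$. The two trajectories subsequently obey the same equation, so their end-points differ. Hence $\Delta>0$, and (b) fails.

Choose an affine function $y$ of the final state that equals $1$ at $\nu$ and $-1$ at $\bar\nu$, and let $R$ be its maximum over $\mathcal Y$. Consider minimizing $Ry-y^2$ subject to $-y\le0$. This problem is strictly feasible because $\mathcal U$ is dense in $\mathcal Y$, and $V_R\ge0$. For $0<\eta<1$, average over $\nu$ and $\bar\nu$ with weights $(1+\eta)/2$ and $(1-\eta)/2$. The averaged constraint value is $-\eta$ and the averaged cost is $R\eta-1$. Therefore $\beta_2(\mathcal D(\nu),-\eta)\le R\eta-1$, so $V_2\le V_2^-\le-1<V_R$. In particular, (d) fails. ■

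*Remark 3:* If $\mathbf f=\sum_jw_j(\mathbf u)\mathbf f_j(t,\mathbf x)$ is a finite sum with continuous $w_j$, one may take $\mathbf w\in\operatorname{conv}\mathbf w(U)$ as a new control, as in outer convexification [17]. The new system is control-affine and has the same relaxed trajectories. By Theorem 2, both thresholds then equal $V_R$. The obstruction is therefore a property of the space in which one branches.

### A. Control-affine systems

It remains to find the cost of an exhaustive search when one exists.

*Assumption 2:* $\mathbf f=\mathbf f_0(\mathbf x)+\sum_{i=1}^{n_u}u_i\mathbf f_i(\mathbf x)$, where the vector fields are $C^\infty$.

Let $[\mathbf X,\mathbf Y]=(\partial\mathbf Y)\mathbf X-(\partial\mathbf X)\mathbf Y$. For $i\ge1$, put $\mathbf f_i^0=\mathbf f_i$ and $\mathbf f_i^{a+1}=[\mathbf f_0,\mathbf f_i^a]$. Let $\mathcal R=\mathbf x(I\times\mathcal U)$ be the set of reachable states.

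*Definition 5:* The *bracket index* $k$ is the least positive integer such that $[\mathbf f_j,\mathbf f_i^{k-1}]$ is nonzero somewhere on $\mathcal R$ for some $i,j\ge1$. If there is no such integer, $k=\infty$.

These brackets are familiar from higher-order necessary conditions [18] and from quadratic obstructions to controllability [19]. Noncommuting input fields give $k=1$. A chain of $r$ integrators whose output is squared and integrated gives $k=2r$.

The following proof uses Lemma 5 in the Appendix.

*Theorem 3:* Let Assumptions 1 and 2 hold. There is $\kappa>0$ such that, for all small $\varepsilon>0$:

(a) if $k<\infty$, then $\kappa^{-1}\varepsilon^{-1/k}\le\log N(\varepsilon)\le\kappa\varepsilon^{-1/k}$;

(b) if $k=\infty$ and the vector fields are real analytic, then $N(\varepsilon)\le\kappa\varepsilon^{-n_x}$.

Both upper bounds hold with constant relaxations.

*Proof:* Along a control $\mathbf u$, let $\Psi(t)$ be the transition matrix of the variational equation from time $t$ to time $1$, and let $\mathbf h_i(t)=\Psi(t)\mathbf f_i(\mathbf x(t,\mathbf u))$. The derivative of the end-point map in a direction $\mathbf v$ is

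$$\int_0^1\sum_i\mathbf h_i(t)v_i(t)\,dt. \qquad (8)$$

For any smooth field $\mathbf Z$, the time derivative of $\Psi\mathbf Z(\mathbf x)$ is $\Psi[\mathbf f_0+\sum_ju_j\mathbf f_j,\mathbf Z](\mathbf x)$. By Definition 5, $\mathbf h_i^{(a)}=\Psi\mathbf f_i^a(\mathbf x)$ for $a<k$, and, if $k<\infty$,

$$\mathbf h_i^{(k)}=\Psi\mathbf f_i^k(\mathbf x)+\sum_ju_j\Psi[\mathbf f_j,\mathbf f_i^{k-1}](\mathbf x)\quad\text{a.e.} \qquad (9)$$

Each of these derivatives is bounded uniformly over $\mathcal U$.

Let $k<\infty$, and let $\mathcal J$ denote integration from $0$. Integrate (8) by parts $k$ times, and then integrate along the segment from $\mathbf u$ to $\mathbf u'$. With $\mathbf v=\mathbf u'-\mathbf u$, this gives

$$|\mathbf x(1,\mathbf u')-\mathbf x(1,\mathbf u)|\le\kappa_1\Big(\|\mathcal J^k\mathbf v\|_\infty+\sum_{a=1}^k|\mathcal J^a\mathbf v(1)|\Big).$$

A bounded set in $W^{k,\infty}(I)$ can be covered by $\exp O(\delta^{-1/k})$ closed balls of radius $\delta$ in the uniform norm [20]. The possible values of $(\mathcal J^a\mathbf u(1))_{a\le k}$ can be covered by $O(\delta^{-kn_u})$ closed cubes of side $\delta$. Each choice of a ball and a cube defines a closed convex set of controls on which the end-point varies by $O(\delta)$. This proves the upper bound in (a).

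For the lower bound, take $y$, $y^0$, $a_0$ and $\mathbf u_\xi$ from Lemma 5. Consider a cover by $N$ cells, with convex and concave relaxations $c$ and $C$ of $y$ on each, and suppose that $\log N\le M/32$. The preimages of the cells under $\xi\mapsto\mathbf u_\xi$ are closed convex sets covering $[-1,1]^M$. One of them contains at least a fraction $1/N$ of the vertices. Let $\hat\xi$ be the average of the vertices it contains. By concavity and (10),

$$C(\mathbf u_{\hat\xi})\ge y^0+a_0M^{-k}-O(M^{-k-1}).$$

Apply Lemma 2(a) and (b) with $W=[-1,1]$, $\nu_r=\frac12(\delta_{-1}+\delta_1)$ and $\mu_r=\delta_0$. This gives $\frac1M\sum_r|\hat\xi_r|\le1/4$. By (10) again,

$$c(\mathbf u_{\hat\xi})\le y(\mathbf u_{\hat\xi})\le y^0+\tfrac12a_0M^{-k}+O(M^{-k-1}).$$

For large $M$, the gap is thus at least $a_0M^{-k}/4$. Taking the largest $M$ for which this exceeds $\varepsilon$ gives $\log N(\varepsilon)>M/32$, which proves (a).

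Finally, let $k=\infty$ and let the fields be analytic. Up to the factor $a!$, the fields $\mathbf f_i^a$ are the Taylor coefficients in time of the pullback of $\mathbf f_i$ by the flow of $\mathbf f_0$. Cauchy's estimates give $|\mathbf f_i^a|\le\kappa_2^{a+1}a!$ on the closure of $\mathcal R$, so $\mathbf h_i$ is analytic on $I$. The derivatives of $\boldsymbol\zeta_i=\Psi(0)^{-1}\mathbf h_i$ at $t=0$ are $\mathbf f_i^a(\mathbf x_0)$, and hence $\boldsymbol\zeta_i$ does not depend on $\mathbf u$. By (8), $\mathbf x(1,\mathbf u)$ is a Lipschitz function of $\int\sum_i\boldsymbol\zeta_iu_i\,dt\in\mathbb R^{n_x}$. Covering the range of this linear map by cubes proves (b). ■

*Remark 4:* The lower bound in (a) is also a bound on tree size. Consider minimizing $y$ subject to $y\ge y^0+0.9\,a_0M^{-k}$. For large $M$, the two displayed estimates show that type 1 bounds on at most $e^{M/32}$ cells leave an optimality gap of at least $0.3\,a_0M^{-k}$. Here the constraint level depends on the accuracy sought.

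## V. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

The best bound obtainable by branching on convex sets of controls has been determined for (1), for separate convex relaxations and for dual bounds. It equals the optimal value for all costs and constraints exactly when the system is affine in the control along its trajectories. For any other system, neither tighter relaxations nor a better convex branching rule can complete the program of [1] on the original control space. Control parametrization turns the obstruction into a tree whose size is exponential in the number of stages. For smooth control-affine systems with finite bracket index $k$, the number of cells needed to relax the end-point map to accuracy $\varepsilon$ is $\exp\Theta(\varepsilon^{-1/k})$.

### B. Future work

Theorem 1(a) is an existence result, since it uses exact infima or exact dual bounds on each cell. It would be useful to know how closely inexpensive relaxations approach the threshold. The exact exponential growth rate of $N_i(\gamma,M)$ above the threshold also remains open.

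## APPENDIX

*Lemma 5:* Let Assumptions 1 and 2 hold with $k<\infty$. There are a signed coordinate $y(\mathbf u)=\pm x_\ell(1,\mathbf u)$ and constants $y^0$ and $a_0>0$ with the following property. For each $M$, there are an affine map $\xi\mapsto\mathbf u_\xi$ from $[-1,1]^M$ to $\mathcal U$ and weights $b_r\in[a_0,2a_0]$ such that, uniformly in $\xi$,

$$y(\mathbf u_\xi)=y^0+M^{-k}\cdot\frac1M\sum_{r=1}^Mb_r\xi_r^2+O(M^{-k-1}). \qquad (10)$$

*Proof:* We first establish a symmetry of the brackets. Suppose that a smooth field $\mathbf Z$ vanishes on $\mathcal R$. Continuing a trajectory from a time $t<1$ with a constant control $\mathbf v\in U$ shows that $[\mathbf f_0+\sum_jv_j\mathbf f_j,\mathbf Z]$ vanishes at $\mathbf x(t,\mathbf u)$. Since $U$ has interior, $[\mathbf f_0,\mathbf Z]$ vanishes there, and by continuity on all of $\mathcal R$. The Jacobi identity gives

$$[\mathbf f_0,[\mathbf f_j^a,\mathbf f_i^b]]=[\mathbf f_j^{a+1},\mathbf f_i^b]+[\mathbf f_j^a,\mathbf f_i^{b+1}].$$

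Induction on $a+b$ now shows that $[\mathbf f_j^a,\mathbf f_i^b]=(-1)^a[\mathbf f_j,\mathbf f_i^{a+b}]$ on $\mathcal R$ for $a+b\le k-1$. In particular,

$$[\mathbf f_j,\mathbf f_i^{k-1}]=(-1)^k[\mathbf f_i,\mathbf f_j^{k-1}]\quad\text{on }\mathcal R. \qquad (11)$$

Lipschitz controls with values in a compact subset of the interior of $U$ are dense in $\mathcal U$. Hence there are such a control $\mathbf u^0$ and a time $\tau\in(0,1)$ for which one of these brackets is nonzero at $\mathbf x(\tau,\mathbf u^0)$. Along $\mathbf u^0$, let $B_{ji}(t)$ be the $\ell$th component of $\Psi[\mathbf f_j,\mathbf f_i^{k-1}](\mathbf x)$. Since $\Psi$ is invertible, $\ell$ can be chosen so that $B(\tau)\ne0$. The matrix $B(t)$ is Lipschitz in $t$, and $B^T=(-1)^kB$ by (11).

Consider smooth functions $\mathbf w:\mathbb R\to\mathbb R^{n_u}$ with compact support in $(0,1)$ and zero integral. On this space, the bilinear form

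$$(\mathbf w,\tilde{\mathbf w})\longmapsto\int(\mathbf w^{(k)})^TB(\tau)\tilde{\mathbf w}$$

is symmetric, by $k$ integrations by parts. It is not zero, as the choice $\tilde{\mathbf w}=B(\tau)^T\mathbf w^{(k)}$ shows. By polarization, $\mathbf w$ can be fixed so that

$$b(t)=\frac{(-1)^k}{2}\int_0^1\mathbf w^{(k)}(\sigma)^TB(t)\mathbf w(\sigma)\,d\sigma$$

is nonzero at $t=\tau$. Scale $\mathbf w$ so that perturbations of $\mathbf u^0$ of size at most $\|\mathbf w^{(k)}\|_\infty$ remain admissible. Choose the sign of $y$, changing that of $B$ with it, so that $b(\tau)>0$. Then there are $b_0>0$ and an interval $[\tau,\tau+T]\subset I$ on which $b_0\le b\le2b_0$.

Put $h=T/M$ and $t_r=\tau+(r-1)h$, and define

$$\mathbf w_\xi(t)=h^k\sum_r\xi_r\mathbf w\Big(\frac{t-t_r}{h}\Big),\qquad\mathbf v_\xi=\mathbf w_\xi^{(k)},\qquad\mathbf u_\xi=\mathbf u^0+\mathbf v_\xi .$$

The primitive of $\mathbf v_\xi$ is $O(h)$. The state and its variational equation form a control-affine system. Integration by parts and Gronwall's inequality therefore show that $\mathbf x$ and $\Psi$ along $\mathbf u^0+\theta\mathbf v_\xi$ are within $O(h)$ of their values along $\mathbf u^0$, uniformly in $\theta\in[0,1]$ and $\xi$.

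Integrate (8) by parts $k$ times and use (9). There are no boundary terms, and $\mathbf w_\xi=O(h^k)$, so

$$\frac{d}{d\theta}y(\mathbf u^0+\theta\mathbf v_\xi)=(-1)^k\int_0^1\big(\mathbf p^T\mathbf w_\xi+\theta\,\mathbf v_\xi^TB\,\mathbf w_\xi\big)\,dt+O(h^{k+1}).$$

Here $\mathbf p$ collects the relevant components of (9) along $\mathbf u^0$. It is Lipschitz and independent of $M$, $\theta$ and $\xi$. Each summand of $\mathbf w_\xi$ has zero integral, so the term containing $\mathbf p$ is $O(h^{k+1})$. The summands have disjoint supports, so the other term contributes

$$2\theta h^{k+1}\sum_rb(t_r)\xi_r^2+O(h^{k+1}).$$

Integrating over $\theta\in[0,1]$ gives (10), with $y^0=y(\mathbf u^0)$, $b_r=T^{k+1}b(t_r)$ and $a_0=T^{k+1}b_0$. ■
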